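# When Does Model-Agnostic Distillation Diverge? A Product Law for Model and Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Can agents that repeatedly fit *regularized* models to each other's predictions drive those predictions to infinity? In the federated kernel regression framework of Afonin and Karimireddy (2022), knowledge distillation has been understood as a process that only loses signal. We show that it can also amplify signal, and we determine the worst case exactly. Suppose that the agents' kernels match a reference up to a condition number $\kappa$, and that their input distributions match a reference up to a condition number $\gamma$. Then the worst case depends on these two quantities only through the product

$$\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\cdot\frac{\sqrt\gamma-1}{\sqrt\gamma+1}.$$

Alternating distillation grows by at most $(1+\tau^2)/(1-\tau^2)$ per round, and this rate is attained. Averaged distillation among $M$ agents always converges if $\tau^2(M+1)<1$, and can diverge exponentially if $\tau^2(M+1)>1$. We also find the exact threshold on every undirected network, where an optimally scaled condition number of the network takes the place of $M+1$. The bounds hold in every dimension and for all ridge parameters. They follow from a sharp angle inequality in a norm that lies between $L^2$ and the kernel norm.

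## 1 Introduction

> "… and she gathers strength as she goes." – Virgil on Rumour, *Aeneid* IV.

In model-agnostic federated learning, each agent keeps its own data and chooses its own model. Parameters cannot be averaged, so the agents communicate by knowledge distillation (KD): one agent labels its inputs with another agent's model and retrains. Afonin and Karimireddy (2022) gave this setting a theory by letting each agent run ridge regression with its own kernel.

They concluded that alternating distillation (AKD) decays to zero, and that heterogeneity speeds up the decay. They also concluded that averaging the predictions with the true labels (AvgKD) gives a convergent scheme. Both conclusions are correct when the agents share a kernel. With different kernels, each agent shrinks functions in its own norm, and shrinking in one norm can mean expanding in another. This leads to our question:

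> *How different may the agents' models and data be before mutual distillation blows up?*

**A simple example.** Give agent 1 the single input $(1,0)$ and agent 2 the single input $(0,1)$. Let both use ridge parameter $c$, with kernels

$$k_1(x,x')=x^\top\begin{pmatrix}1&3\\3&10\end{pmatrix}x',\qquad k_2(x,x')=x^\top\begin{pmatrix}10&3\\3&1\end{pmatrix}x'.$$

An agent that fits the label $y$ predicts $3y/(1+c)$ at the other agent's input. With both true labels equal to 1, AKD therefore diverges for $c<2$ and AvgKD diverges for $c<1/2$. So the limit statements in Propositions 2 and 5 of Afonin and Karimireddy (2022) need a further hypothesis.

**Our contributions.**

- We find the exact worst-case growth rate of AKD, for any number of agents visited in any order (Proposition 1). Neither kind of heterogeneity causes growth alone, but arbitrarily small amounts of both together can.
- We prove a sharp bound on the angle between a fitted model and its residual, in an interpolation norm common to all agents (Proposition 2).
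- We show that divergence occurs for any two Gaussian kernels of different bandwidths (Proposition 3).
- We find the exact worst-case spectral radius of averaged distillation on every undirected network (Proposition 4). This gives the number of agents that AvgKD can tolerate, and the weight on true labels needed to make every schedule safe (Propositions 5 and 6).

## 2 Related work

**KD analysis.** Distillation was popularized by Hinton et al. (2015). Mobahi et al. (2020) showed that repeated self-distillation in kernel regression acts as increasing regularization. Afonin and Karimireddy (2022) extended this to several agents and related it to alternating projections. The framework and the algorithms AKD and AvgKD are theirs.

**KD in federated learning.** Su et al. (2023) analyze FedAvg and FedProx in a single reproducing kernel Hilbert space (RKHS). Park et al. (2024) prove nearly minimax rates for distillation with public inputs and a common kernel, and their neural algorithm first aligns the agents' kernels. Fang et al. (2026) allow different architectures in gossip distillation on a shared reference measure. They prove convergence to a neighbourhood for small gradient steps, under a sufficient small-gain condition.

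In each of these analyses the agents share either the kernel or the inputs on which they distill. In our parametrization, both cases have $\tau=0$. To our knowledge, no sharp stability condition was known when neither is shared.

**Models trained on each other's outputs.** Vu et al. (2025) and Wu et al. (2026) study networks of estimators trained on synthetic data. Their agents share one parametric family, and their main concern is the accumulation of sampling error. The instability studied here comes from differing inductive biases and occurs without noise.

**Tools.** When only one kind of heterogeneity is bounded, our angle inequality reduces to the classical Kantorovich–Wielandt inequality (Horn and Johnson, 2013). Our norms are the power-space norms of kernel learning theory (Fischer and Steinwart, 2020). Adding quadratic constraints and checking the sum one frequency at a time is the method of integral quadratic constraints (Megretski and Rantzer, 1997; Lessard et al., 2016). Our extremal networks use the optimality condition for diagonal scaling (Forsythe and Straus, 1955; Shapiro, 1982), which we reprove in the form we need.

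## 3 Framework and setup

**Notation.** We write $\|\cdot\|_k$ for the norm of the RKHS of a kernel $k$, and $\|\cdot\|_P$ for the norm of $L^2(P)$. The spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. All RKHSs are separable, and $\int k(x,x)\,dP(x)<\infty$ for every kernel and distribution that appear. We complexify spaces when needed, with inner products linear in the first argument.

**One agent (warmup).** Agent $i$ has a kernel $k_i$ with RKHS $\mathcal H_i$, an input distribution $P_i$, labels $y^i\in L^2(P_i)$, and a ridge parameter $c_i>0$. For a finite dataset, $P_i$ is the empirical distribution. Distilling a teacher $f$ produces

$$S_if=\arg\min_{g\in\mathcal H_i}\ \|g-f\|_{P_i}^2+c_i\|g\|_{k_i}^2 .$$

The student $g=S_if$ is characterized by

$$c_i\langle g,h\rangle_{k_i}=\langle f-g,h\rangle_{P_i}\qquad\text{for all }h\in\mathcal H_i. \tag{1}$$

The linear map $S_i$ is a strict contraction in both $\|\cdot\|_{k_i}$ and $\|\cdot\|_{P_i}$. Hence finitely many agents that share a kernel, or share a distribution, can only shrink a model by passing it around.

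**Heterogeneous agents (our setting).** Fix a reference kernel $k$, with RKHS $\mathcal H$, and a reference distribution $P$. The agents need not know them. Agent $i$ is *admissible* if there are constants $\alpha_i,\beta_i>0$ such that the following hold for all $f\in\mathcal H$.

- **(A1) Model heterogeneity at most $\kappa$.** We have $\mathcal H_i=\mathcal H$ as sets, and $\alpha_i\|f\|_k^2\le\|f\|_{k_i}^2\le\kappa\alpha_i\|f\|_k^2$.
- **(A2) Data heterogeneity at most $\gamma$.** We have $\beta_i\|f\|_P^2\le\|f\|_{P_i}^2\le\gamma\beta_i\|f\|_P^2$.

For example, (A2) holds if the density $dP_i/dP$ varies by a factor of at most $\gamma$. The ridge parameters are unrestricted.

We allow $\gamma=\infty$, which places no condition on the data. We also allow $\kappa=\infty$, which requires only $\mathcal H_i\subseteq\mathcal H$ and can always be arranged by taking $k=\sum_ik_i$. Define

$$\tau_{\rm m}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_{\rm d}=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},\qquad \tau=\tau_{\rm m}\tau_{\rm d},\qquad \mu=\frac{1+\tau^2}{1-\tau^2},$$

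where an infinite condition number gives the factor 1. Throughout, at least one of $\kappa,\gamma$ is finite, so $\tau<1$.

**A common norm.** Choose an orthonormal basis of $\mathcal H$ that diagonalizes the covariance operator of $P$. In these coordinates $\|f\|_k^2=\sum_n|f_n|^2$ and $\|f\|_P^2=\sum_n\lambda_n|f_n|^2$. For $0\le\vartheta\le1$ put

$$\|f\|_\vartheta^2=\sum_n\lambda_n^{1-\vartheta}|f_n|^2,$$

with $0^0=1$. Thus $\|\cdot\|_0=\|\cdot\|_P$ and $\|\cdot\|_1=\|\cdot\|_k$. For $1<\kappa,\gamma<\infty$ we use the exponent

$$\theta=\frac{\log\tau_{\rm m}}{\log\tau_{\rm m}+\log\tau_{\rm d}}. \tag{2}$$

We set $\theta=1$ if $\kappa=1$ or $\gamma=\infty$, and $\theta=0$ in the remaining boundary cases.

For $\theta<1$ this may be only a seminorm, but it controls every student. Comparing with $g=0$ gives $c_i\|S_if\|_{k_i}^2\le\|f\|_{P_i}^2$. The inclusion $\mathcal H_i\subseteq\mathcal H$ is bounded, and $\theta<1$ implies $\gamma<\infty$. Hence there are constants $K_i$ with

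$$\|S_if\|_k\le K_i\|f\|_\theta\qquad(f\in\mathcal H). \tag{3}$$

Also, $S_i$ is compact on $\mathcal H$, because it factors through the Hilbert–Schmidt map $\mathcal H\to L^2(P_i)$.

## 4 Alternating knowledge distillation

We first consider a single model that is passed from agent to agent.

**Algorithm.** Fix a sequence of agents $i_0,i_1,i_2,\dots$

a. Agent $i_0$ fits its labels and obtains $g_0=S_{i_0}y^{i_0}$.

b. In round $t\ge1$, agent $i_t$ receives $g_{t-1}$ and computes $g_t=S_{i_t}g_{t-1}$.

The original AKD alternates between two agents.

### 4.1 Theoretical analysis

**Proposition 1 (product law).** *Every admissible agent satisfies $\|S_if\|_\theta\le\mu\|f\|_\theta$ for all $f\in\mathcal H$. Hence, for every sequence of admissible agents,*

$$\|g_t\|_\theta\le\Big(\frac{1+\tau^2}{1-\tau^2}\Big)^t\|g_0\|_\theta .$$

*For all $1<\kappa,\gamma<\infty$, equality holds for every $t$, with $\|g_0\|_\theta>0$, for some pair of alternating agents with linear kernels on $\mathbb R^2$ and two data points each.*

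The extremal example is finite-dimensional, so no other norm gives a smaller rate. Longer cycles, irregular schedules and infinite-dimensional kernels are no worse than two agents in the plane. The rate is also symmetric in $\kappa$ and $\gamma$, so the two kinds of heterogeneity play equal roles in stability.

The example also affects the ensemble scheme of Afonin and Karimireddy (2022), which sums AKD iterates with alternating signs. With $y^2=0$, the terms of that series grow geometrically.

### 4.2 Amplification and connection to angles

Afonin and Karimireddy write AKD as a product of oblique projections and contractions. The contractions are nonexpansive in the Euclidean norm, whereas the projections are nonexpansive in a weighted norm. Their product can therefore expand. The next result measures every agent in the same norm.

**Proposition 2 (angle inequality).** *Let agent $i$ be admissible and let $f$ lie in the complexification of $\mathcal H$. Write $g=S_if$ and $e=f-g$. For every $\xi\in\mathbb C$ with $|\operatorname{Im}\xi|<\operatorname{Re}\xi/\mu$,*

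$$\|e+\xi g\|_\theta\ \ge\ \frac{\operatorname{Re}\xi}{\mu}\,\|g\|_\theta . \tag{4}$$

Taking $\xi=1$ gives the upper bound in Proposition 1. Squaring (4) and optimizing over real $\xi>0$ gives

$$\operatorname{Re}\langle g,e\rangle_\theta\ \ge\ -\frac{2\tau}{1+\tau^2}\,\|g\|_\theta\|e\|_\theta .$$

In either of an agent's own geometries, the student and the residual form an angle of at most $\pi/2$. Wielandt's inequality shows that the angle exceeds $\pi/2$ by at most $2\arctan\tau_{\rm m}$ in the reference RKHS, and by at most $2\arctan\tau_{\rm d}$ in $L^2(P)$. At the exponent (2), the excess is at most $2\arctan(\tau_{\rm m}\tau_{\rm d})$. This is smaller than both endpoint bounds, so it cannot be obtained by taking a mean of them.

Divergence is not limited to kernels designed for the purpose.

**Proposition 3 (Gaussian kernels).** *Let $k_i(x,x')=\exp(-s_i\|x-x'\|^2)$ for $i=1,2$, where $s_1,s_2>0$ and $s_1\ne s_2$. There is $\lambda>1$ with the following property. For every $d\ge1$, there are datasets of $2^d$ points per agent in $\mathbb R^d$ such that $\rho(S_2S_1)>\lambda^d$ for all sufficiently small ridge parameters.*

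Thus any difference in bandwidth can make AKD diverge with two points per agent on the line. Two-agent AvgKD has spectral radius $\frac12\rho(S_2S_1)^{1/2}$, so it can also diverge once $d$ is large. The proofs are in the Appendix.

## 5 Averaged knowledge distillation

We now let the agents reuse their true labels in every round, and determine when this restores stability.

### 5.1 Distillation on a network

**Algorithm.** Let $W\neq0$ be a symmetric $M\times M$ matrix with nonnegative entries, zero diagonal and row sums $w_i\le1$. Start from $g_0^i=S_iy^i$. In each round:

a. Every agent receives the models of its neighbours.

b. Agent $i$ computes $g^i_{t+1}=S_i\big((1-w_i)y^i+\sum_jW_{ij}g_t^j\big)$.

The $M$-agent AvgKD of Afonin and Karimireddy has $W_{ij}=1/M$ for $i\ne j$. The iteration is affine on $\mathcal H^M$, with linear part

$$(\mathcal Ag)^i=S_i\Big(\sum_jW_{ij}g^j\Big).$$

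It converges geometrically if $\rho(\mathcal A)<1$. On finite datasets, it diverges exponentially for almost all labels if $\rho(\mathcal A)>1$ (Lemma 5).

For $z>\rho(W)$, define the optimally scaled condition number

$$\chi(z)=\min_{D\succ0\text{ diagonal}}\operatorname{cond}\big(D(zI-W)D\big).$$

It can be computed by semidefinite programming. It decreases continuously and strictly from $\infty$ to $1$ (Lemma 3). For $\tau>0$, let $z_*$ be the unique solution of

$$\tau^2\chi(z_*)=1.$$

For $\tau=0$, let $z_*=\rho(W)$.

**Proposition 4 (exact rate on every network).** *The supremum of $\rho(\mathcal A)$ over all references and admissible agents is $z_*$. If $1<\kappa,\gamma<\infty$, it is attained by linear kernels in dimension at most $M$, with at most $M$ data points per agent.*

*In particular, suppose that $\rho(W)<1$. Then the iteration converges for all admissible agents and all labels if*

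$$\tau_{\rm m}^2\cdot\tau_{\rm d}^2\cdot\chi(1)<1,$$

*and it diverges exponentially on some admissible instance if this product exceeds $1$.*

The models, the data and the network each contribute one factor. The operator $\mathcal A$ can have nonreal eigenvalues, which is why Proposition 2 allows complex $\xi$.

**Proposition 5 (AvgKD).** *Suppose the weighted graph is vertex-transitive, and let $\omega_-<\omega_+$ be the extreme eigenvalues of $W$. Then*

$$z_*=\frac{\omega_+-\tau^2\omega_-}{1-\tau^2}.$$

*For AvgKD with $M$ agents,*

$$z_*=\frac1{1-\tau^2}-\frac1M,$$

*which is less than $1$ exactly when $\tau^2(M+1)<1$.*

So for every $\tau>0$, AvgKD can diverge once enough agents join.

### 5.2 Choosing the weight on the true labels

AvgKD gives an agent's own labels the weight $1/M$, which vanishes as the federation grows. Suppose instead that each agent gives its labels weight $\varepsilon$ and divides the rest equally among its peers. Proposition 5 shows that $z_*<1$ exactly when

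$$\varepsilon>\frac{M\tau^2}{M-1+\tau^2}. \tag{5}$$

The right side decreases to $\tau^2$ as $M\to\infty$. Its value at $M=2$ also covers directed, delayed and time-varying communication.

**Proposition 6 (any schedule).** *Let finitely many admissible agents produce a sequence of models, each of the form*

$$S_i\Big((1-w)y^i+\sum_jv_jh_j\Big),\qquad v_j\ge0,\quad w=\sum_jv_j\le1-\varepsilon,$$

*where the $h_j$ are earlier models in the sequence. The agent and the weights may change at every step. If $\varepsilon>2\tau^2/(1+\tau^2)$, every model $g$ satisfies*

$$\|g\|_\theta\le\frac{\max_i\|S_iy^i\|_\theta}{1-(1-\varepsilon)\mu}.$$

*If $0\le\varepsilon<2\tau^2/(1+\tau^2)$, some such sequence with two agents diverges exponentially.*

**Remark (finite samples).** For an infinite-dimensional kernel, distinct finite datasets typically have $\gamma=\infty$. The results then apply with $\tau=\tau_{\rm m}$. For large i.i.d. samples and fixed ridge parameters, one may instead use the $\gamma$ of the populations. The empirical covariance operators converge almost surely in norm, hence so does $\mathcal A$, and the spectral radius is upper semicontinuous. So if $z_*<1$ for the populations, then almost surely the iteration converges for all sufficiently large samples.

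## 6 Examples

### 6.1 Setup

The examples below are exact calculations. Take $\kappa=\gamma=9$, so that $\tau=1/4$, $\theta=1/2$ and $\mu=17/15$. Identify a linear function on $\mathbb R^2$ with its coefficient vector. The reference has $\|f\|_k^2=f_1^2/16+f_2^2$, and $P$ is uniform on the two inputs $(1,1)$ and $(1,-1)$.

Agent 1 holds these inputs in the ratio $1:9$, and agent 2 holds them in the ratio $9:1$. Write $\|f\|_{P_i}^2=f^\top Q_if$ and $c_i\|f\|^2_{k_i}=f^\top R_if$, where

$$Q_{1,2}=\frac15\begin{pmatrix}5&\mp4\\\mp4&5\end{pmatrix},\qquad R_{1,2}=\frac1{85}\begin{pmatrix}10&\mp32\\\mp32&160\end{pmatrix}.$$

Then $S_i=(Q_i+R_i)^{-1}Q_i$.

### 6.2 Results and discussion

**Growth does not need noise or disjoint supports.** Direct multiplication gives

$$S_1(8,-1)=\tfrac{17}{15}(8,1),\qquad S_2(8,1)=\tfrac{17}{15}(8,-1).$$

Started from the noiseless labels $8x_1-x_2$, AKD grows by $17/15$ in every round. The agents hold the same two inputs, and both can represent the target exactly.

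**Bounding both heterogeneities helps greatly.** The table evaluates Propositions 1, 5 and 6.

| $\kappa$ | $\gamma$ | Worst AKD growth per round | Largest $M$ with $z_*<1$ for AvgKD | Threshold for $\varepsilon$, any schedule |
|---|---|---|---|---|
| $1$ | $\infty$ | $1$ | no limit | $0$ |
| $4$ | $4$ | $41/40$ | $79$ | $1/41$ |
| $9$ | $9$ | $17/15$ | $14$ | $2/17$ |
| $4$ | $\infty$ | $5/4$ | $7$ | $1/5$ |
| $9$ | $\infty$ | $5/3$ | $2$ | $2/5$ |

## 7 Conclusion

Distillation between different kernel models can diverge, even though every agent regularizes. Its worst-case behaviour is set by the product of a model coefficient and a data coefficient. On an undirected network, one further factor, a scaled condition number, gives the exact stability threshold. Keeping a sufficient fixed weight on the true labels prevents divergence for any number of agents.

These results concern worst-case stability under squared loss. They do not say how accurate the limit is, or how often instability arises for trained neural networks. For a fixed directed network, Proposition 6 gives a sufficient condition for boundedness, and we have not determined the exact threshold.

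## A The angle inequality

This section proves Proposition 2. Put

$$a=\frac{\kappa+1}{2\sqrt\kappa},\qquad b=\frac{\gamma+1}{2\sqrt\gamma}.$$

When both are finite,

$$\tau_{\rm m}^2=\frac{a-1}{a+1},\qquad \tau_{\rm d}^2=\frac{b-1}{b+1},\qquad \mu=\frac{1+ab}{a+b}.$$

If a self-adjoint operator $R$ has spectrum in $[\nu/\sqrt\kappa,\nu\sqrt\kappa]$, then $(R-\nu/\sqrt\kappa)(\nu\sqrt\kappa-R)\succeq0$. Equivalently,

$$\nu^{-1}\|Rg\|^2+\nu\|g\|^2\le2a\langle g,Rg\rangle\qquad\text{for all }g. \tag{6}$$

This implies the Kantorovich inequality $\|Rg\|\|g\|\le a\langle g,Rg\rangle$. The same statements hold with $(\gamma,b)$ in place of $(\kappa,a)$.

**Boundary cases.** If $\theta=1$, then $\mu=a$, and we let $\langle\cdot,\cdot\rangle'=\langle\cdot,\cdot\rangle_{k_i}$. If $\theta=0$, then $\mu=b$, and we let $\langle\cdot,\cdot\rangle'=\langle\cdot,\cdot\rangle_{P_i}$. Equation (1), with $h=e$ or $h=g$ respectively, gives $\langle e,g\rangle'\ge0$.

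On the Hilbert space defined by $\|\cdot\|_\theta$, write $\langle u,v\rangle'=\langle u,Rv\rangle_\theta$. The Kantorovich inequality gives

$$\|e+\xi g\|_\theta\|Rg\|_\theta\ge\operatorname{Re}\langle e+\xi g,g\rangle'\ge\operatorname{Re}\xi\,\langle g,Rg\rangle_\theta\ge\frac{\operatorname{Re}\xi}{\mu}\|g\|_\theta\|Rg\|_\theta .$$

This proves (4) in the boundary cases. From now on, $1<\kappa,\gamma<\infty$.

**Two scalar lemmas.** For $0<u<v$ define

$$\Theta(u,v)=\frac1{\log(v/u)}\int_u^v\frac{1}{1+r}\,\frac{dr}{r}\ \in(0,1).$$

The substitution $r\mapsto1/r$ shows that $\Theta(1/v,1/u)=1-\Theta(u,v)$.

**Lemma 1.** *Let $\tilde a,\tilde b\in\mathbb C$ have real parts $a,b$. Suppose that the real quadratic*

$$\pi(r)=|\tilde a-\tilde br|^2-(1+r)^2$$

*has roots $0<r_-<r_+$, and put $\vartheta=\Theta(r_-,r_+)$. There is $K>0$ such that, for all $r>0$ and $g,e\in\mathbb C$,*

$$\frac r{1+r}|\tilde ag+\tilde be|^2-r|g|^2-|e|^2\ \le\ Kr^\vartheta\big(|\tilde ag+\tilde be|^2-|g-e|^2\big).$$

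*Proof.* Call the left side $\Phi$. Put $u=\tilde ag+\tilde be$, $v=g-e$ and $q=|u|^2-|v|^2$. Expanding gives

$$(1+r)\Phi=rq-|rg+e|^2. \tag{7}$$

Hence $\Phi\le F_1(r)q$, where $F_1(r)=r/(1+r)$.

Next, $(\tilde a+\tilde b)(rg+e)=xu-yv$ with $x=1+r$ and $y=\tilde a-\tilde br$. The identity behind Aczél's inequality,

$$|xu-yv|^2-|\bar yu-\bar xv|^2=(|x|^2-|y|^2)(|u|^2-|v|^2),$$

gives $|rg+e|^2\ge-\pi(r)q/|\tilde a+\tilde b|^2$. By (7), $\Phi\le F_2(r)q$, where

$$F_2(r)=F_1(r)+\frac{\pi(r)}{(1+r)|\tilde a+\tilde b|^2}=\frac{(|\tilde a|^2-1)+(|\tilde b|^2-1)r}{|\tilde a+\tilde b|^2}.$$

As functions of $\log r$, the function $\log F_1$ is concave and $\log F_2$ is convex. They agree at $r_-$ and $r_+$, so the line through these two common points lies between them everywhere. Its slope is $\vartheta$, because $d\log F_1/d\log r=1/(1+r)$.

Thus, for some $K>0$, the number $Kr^\vartheta$ is a convex combination of $F_1(r)$ and $F_2(r)$ for every $r$. The two bounds on $\Phi$ now give the claim, whatever the sign of $q$. ∎

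**Lemma 2.** *The function $t\mapsto\Theta(u+t,v-t)$ is nonincreasing on $[0,(v-u)/2)$.*

*Proof.* It suffices to check the derivative at $t=0$ for all $u<v$. Put $\phi(r)=1/(1+r)$ and $\Theta=\Theta(u,v)$. The derivative equals

$$\frac1{\log(v/u)}\Big(\frac{\Theta-\phi(u)}u+\frac{\Theta-\phi(v)}v\Big).$$

Let $\bar\phi$ be the affine function that agrees with $\phi$ at $u$ and $v$. It is decreasing, and it dominates $\phi$ on $[u,v]$. The logarithmic mean is at least the harmonic mean, so

$$\Theta\le\bar\phi\Big(\frac{v-u}{\log(v/u)}\Big)\le\bar\phi\Big(\frac2{1/u+1/v}\Big)=\frac{\phi(u)/u+\phi(v)/v}{1/u+1/v}.$$

Hence the derivative is nonpositive. ∎

**Summing over coordinates.** For $h\in\mathcal H$, put $\hat h_n=\sqrt{\lambda_n}\,h_n$, indexed by the $n$ with $\lambda_n>0$. All sums below run over these indices. By (A1) and (A2), we can write

$$c_i\langle u,v\rangle_{k_i}=\langle Ru,v\rangle_k,\qquad \langle u,v\rangle_{P_i}=\langle B\hat u,\hat v\rangle_{\ell^2},$$

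where $R$ and $B$ are positive definite, with condition numbers at most $\kappa$ and $\gamma$. Multiply both by the same constant so that $B$ has spectrum in $[1/\sqrt\gamma,\sqrt\gamma]$. Then $R$ has spectrum in $[\nu/\sqrt\kappa,\nu\sqrt\kappa]$ for some $\nu>0$.

Put $\ell=B\hat e$. Equation (1) says that

$$(Rg)_n=\sqrt{\lambda_n}\,\ell_n\quad\text{if }\lambda_n>0,\qquad (Rg)_n=0\quad\text{otherwise}. \tag{8}$$

Let $r_n=\nu/\lambda_n$. Apply (6) to $R$ and to $B$, and drop the nonnegative terms with $\lambda_n=0$ from the left side. This gives

$$\sum_n\Big(\frac{|\ell_n|^2}{r_n}+r_n|\hat g_n|^2\Big)\le2a\sum_n\hat g_n\bar\ell_n,\qquad \sum_n\big(|\ell_n|^2+|\hat e_n|^2\big)\le2b\sum_n\hat e_n\bar\ell_n .$$

Both sums on the right are real. For any $\tilde a,\tilde b$ as in Lemma 1, adding the two inequalities therefore yields

$$0\le\sum_n\Big(2\operatorname{Re}\big[(\tilde a\hat g_n+\tilde b\hat e_n)\bar\ell_n\big]-\frac{1+r_n}{r_n}|\ell_n|^2-r_n|\hat g_n|^2-|\hat e_n|^2\Big).$$

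Maximize each summand over $\ell_n$ and apply Lemma 1. Since $\sum_nr_n^\vartheta|\hat h_n|^2=\nu^\vartheta\|h\|_\vartheta^2$, we obtain

$$\|g-e\|_\vartheta\le\|\tilde ag+\tilde be\|_\vartheta. \tag{9}$$

The argument used only (8) and the two condition numbers. These are unchanged if $g$ is multiplied by a positive constant and $R$ is divided by it. So (9) also holds with $g$ replaced by $t(|\tilde b|^2-1)g$, for any $t>0$. Square the resulting inequality and complete the square using

$$\big|1+\tilde a\overline{\tilde b}\big|^2-|\tilde a+\tilde b|^2=(|\tilde a|^2-1)(|\tilde b|^2-1). \tag{10}$$

The result is

$$\big\|e+t\big(1+\tilde a\overline{\tilde b}\big)g\big\|_\vartheta\ \ge\ t\,|\tilde a+\tilde b|\,\|g\|_\vartheta\qquad(t>0). \tag{11}$$

**Real $\xi$.** Take $\tilde a=a$ and $\tilde b=b$, and call the resulting quadratic $\pi_0$. Its roots are

$$r_-=\frac{a-1}{b+1},\qquad r_+=\frac{a+1}{b-1}.$$

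We have $r_-/r_+=\tau^2$ and $F_1(r_\pm)=(a\pm1)/(a+b)$. Hence $\vartheta=\log\tau_{\rm m}^2/\log\tau^2=\theta$. Inequality (11) with $t=\xi/(1+ab)$ is exactly (4).

**Complex $\xi$.** Complex conjugation commutes with $S_i$, so we may assume that $y=\operatorname{Im}\xi/\operatorname{Re}\xi$ lies in $(0,1/\mu)$. We will choose $\tilde a,\tilde b$ so that $1+\tilde a\overline{\tilde b}$ has the direction of $\xi$ and the exponent is still $\theta$.

For $0\le s\le y(1+ab)/b$, put

$$s'=\frac{y(1+ab)-sb}{a+ys}\ge0,\qquad \tilde a=a+\mathrm is,\qquad \tilde b=b-\mathrm is',\qquad x=1+ab-ss'.$$

Then $sb+s'a=yx$. Since $s$ and $s'$ are not both zero, $x>0$. Moreover,

$$1+\tilde a\overline{\tilde b}=x(1+\mathrm iy),\qquad |\tilde a+\tilde b|\ge a+b=\frac{1+ab}\mu\ge\frac x\mu. \tag{12}$$

The quadratic of Lemma 1 is now

$$\pi(r)=(|\tilde b|^2-1)r^2-2xr+(|\tilde a|^2-1).$$

By (10) and (12), one quarter of its discriminant is $|\tilde a+\tilde b|^2-x^2y^2>0$. So it has two distinct positive roots, and the exponent $\vartheta(s)$ is defined and continuous along the whole path.

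- At the endpoint $s'=0$, we have $\pi=\pi_0+s^2$. The roots have the same sum as those of $\pi_0$ and are closer together. Lemma 2 gives $\vartheta\le\theta$.
- At the endpoint $s=0$, we have $r^2\pi(1/r)=r^2\pi_0(1/r)+s'^2$. The same argument applies to the reciprocals of the roots and gives $1-\vartheta\le1-\theta$.

Hence $\vartheta(s)=\theta$ for some $s$. For this $s$, take $t=\operatorname{Re}\xi/x$ in (11) and use (12). This proves Proposition 2. ∎

## B The upper bound on networks

**Lemma 3.** *The minimum defining $\chi(z)$ is attained. The function $\chi$ is a continuous, strictly decreasing bijection from $(\rho(W),\infty)$ onto $(1,\infty)$.*

*Proof.* Equivalently, $\chi(z)$ is the least $h$ for which some positive diagonal $T$ satisfies $T\preceq zI-W\preceq hT$. The diagonal entries force $z/h\le T_{ii}\le z$, so the minimum is attained by compactness.

Write $\rho=\rho(W)>0$, which is the largest eigenvalue of $W$. The bound $T\succeq(z/h)I$ and the choice of a scalar $T$ give

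$$\frac z{z-\rho}\le\chi(z)\le\frac{z+\rho}{z-\rho}.$$

This proves that $\chi>1$ and gives both limits.

For $\delta>0$ and an optimal pair $(T,h)$,

$$T+\delta I\preceq(z+\delta)I-W\prec h(T+\delta I),$$

so $\chi(z+\delta)<\chi(z)$. Finally, $(z+\delta)I-W$ lies between $zI-W$ and $\big(1+\frac\delta{z-\rho}\big)(zI-W)$. Hence $\chi(z)\le\big(1+\frac\delta{z-\rho}\big)\chi(z+\delta)$, which gives continuity. ∎

**Proof that $\rho(\mathcal A)\le z_*$.** The operator $\mathcal A$ is compact, so it suffices to exclude an eigenvalue $\eta$ with $|\eta|>z_*$. Let $g=(g^i)$ be a corresponding eigenvector. By (3), some $\|g^i\|_\theta$ is nonzero.

If $\tau=0$, every $S_i$ is nonexpansive in $\|\cdot\|_\theta$. Then $|\eta|\le\|W\|=\rho(W)$, a contradiction.

Now let $\tau>0$, and put $p=1/\mu\in(0,1)$, so that $\tau^2=(1-p)/(1+p)$. Replace $W$ by $W/|\eta|$. The eigenvalue equation becomes

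$$g^i=S_i\big(\zeta(Wg)^i\big),\qquad |\zeta|=1.$$

By Lemma 3, there is a positive diagonal $T$ with $\tau^2T\prec I-W\prec T$. Define a diagonal matrix $C$ by $T=(1+p)(I-C)$. The two inequalities become

$$W\prec pI+(1-p)C,\qquad -W\prec pI-(1+p)C. \tag{13}$$

Since $W$ has nonnegative entries, $-v^\top Wv\le|v|^\top W|v|$ for real $v$, where $|v|$ is taken entrywise. So the first inequality in (13) also holds with $-W$ on the left. Taking convex combinations with the second gives

$$-W\prec pI+sC\qquad\text{for all }s\in[-(1+p),\,1-p]. \tag{14}$$

Put

$$x=\operatorname{Re}\zeta,\qquad h=\frac{1-p}{1-px}\in(0,1],\qquad \Delta=p(I-hxC).$$

Then $\Delta+hC=pI+(1-p)C$ and $\Delta-hC=pI-h(1+px)C$, where $0<h(1+px)\le1+p$. Thus (13) and (14) give

$$-\Delta\prec W-hC\prec\Delta. \tag{15}$$

In particular $\Delta\succ0$. Since $W_{ii}=0$, we also have $|hC_{ii}|<\Delta_{ii}$.

Let $\xi_i=1-\zeta hC_{ii}$. Then $\operatorname{Re}\xi_i=\mu\Delta_{ii}$ and $|\operatorname{Im}\xi_i|<\Delta_{ii}$. So Proposition 2 applies to agent $i$, with teacher $\zeta(Wg)^i$ and shift $\xi_i$. Its residual $e^i$ satisfies $e^i+\xi_ig^i=\zeta((W-hC)g)^i$, and therefore

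$$\big\|((W-hC)g)^i\big\|_\theta\ge\Delta_{ii}\|g^i\|_\theta .$$

Square, divide by $\Delta_{ii}$ and sum:

$$\sum_i\Delta_{ii}^{-1}\big\|((W-hC)g)^i\big\|_\theta^2\ \ge\ \sum_i\Delta_{ii}\|g^i\|_\theta^2>0.$$

But (15) says that $\|\Delta^{-1/2}(W-hC)\Delta^{-1/2}\|<1$. Applied in each coordinate of $\mathcal H$, this makes the first sum strictly smaller than the second, a contradiction. ∎

## C Extremal agents

Let $1<\kappa,\gamma<\infty$ and $L=z_*I-W$. Choose a positive diagonal $T$ with $\tau^2T\preceq L\preceq T$. The following is the optimality condition for diagonal scaling.

**Lemma 4.** *There are nonzero matrices $U\in\mathbb R^{M\times m}$ and $V\in\mathbb R^{M\times m'}$, with $m+m'\le M$, such that $LU=\tau^2TU$ and $LV=TV$. Their rows satisfy $\|u_i\|=\|v_i\|$ for every $i$.*

*Proof.* Since $\chi(z_*)=\tau^{-2}$, the matrix $\tilde L=T^{-1/2}LT^{-1/2}$ has extreme eigenvalues exactly $\tau^2$ and $1$. Let $\mathcal E_-$ and $\mathcal E_+$ be their eigenspaces. Let $\mathcal K_\pm\subset\mathbb R^M$ consist of the diagonals of positive semidefinite matrices with trace one and range in $\mathcal E_\pm$. These sets are compact and convex.

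Suppose they are disjoint. Separation gives a diagonal matrix $D$ such that, over unit vectors,

$$d_+:=\max_{v\in\mathcal E_+}v^\top Dv\ <\ \min_{u\in\mathcal E_-}u^\top Du=:d_-.$$

For small $t>0$, the extreme eigenvalues of $(I+tD)\tilde L(I+tD)$ are $1+2td_++O(t^2)$ and $\tau^2(1+2td_-)+O(t^2)$. Their ratio is less than $\tau^{-2}$, which contradicts the definition of $\chi$.

So there are two such semidefinite matrices with the same diagonal. Factor them as $U_0U_0^\top$ and $V_0V_0^\top$, with independent columns in $\mathcal E_-$ and $\mathcal E_+$ respectively. Take $U=T^{-1/2}U_0$ and $V=T^{-1/2}V_0$. ∎

**Construction.** Identify linear functions on $\mathbb R^d=\mathbb R^m\oplus\mathbb R^{m'}$ with their coefficient vectors. Let $E=\tau I_m\oplus I_{m'}$. Take the reference norm $\|f\|_k=\|Ef\|$, and any reference distribution with second-moment matrix $I$.

Put $n_i=\|u_i\|=\|v_i\|$. If $n_i>0$, the vectors $(u_i,0)/n_i$ and $(0,v_i)/n_i$ form an orthonormal basis of an $E$-invariant plane. For $0<s<1$, let $G_i(s)$ act in this basis as

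$$\frac1{1-s^2}\begin{pmatrix}1+s^2&-2s\\-2s&1+s^2\end{pmatrix},$$

and as the identity on the orthogonal complement. If $n_i=0$, let $G_i(s)=I$.

The displayed matrix has eigenvalues $\frac{1-s}{1+s}$ and $\frac{1+s}{1-s}$. It maps

$$(1,s)\mapsto(1,-s),\qquad (s,1)\mapsto(-s,1). \tag{16}$$

Define

$$R_i=\frac{T_{ii}}{z_*}\,EG_i(\tau_{\rm m})E,\qquad Q_i=G_i(\tau_{\rm d}).$$

Give agent $i$ the kernel $x^\top R_i^{-1}x'$ and ridge parameter $1$. Its inputs are the $d$ columns of $\sqrt d\,Q_i^{1/2}$. Then $\|f\|_{k_i}^2=f^\top R_if$ and $\|f\|_{P_i}^2=f^\top Q_if$. The eigenvalues above show that (A1) and (A2) hold.

**Sharpness in Proposition 4.** Put $g^i=(u_i/\tau,\ \tau_{\rm m}v_i)$. Lemma 4 gives $(Lg)^i=T_{ii}E^2g^i$. In the coordinates of agent $i$'s plane,

$$Eg^i=n_i(1,\tau_{\rm m}),\qquad E^2g^i=n_i\tau_{\rm m}(\tau_{\rm d},1).$$

By (16),

$$EG_i(\tau_{\rm m})Eg^i=n_i(\tau,-\tau_{\rm m})=-G_i(\tau_{\rm d})E^2g^i.$$

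Both sides vanish if $n_i=0$. Multiplying by $T_{ii}$ gives

$$R_i(z_*g^i)=-Q_i(Lg)^i=Q_i\big((Wg)^i-z_*g^i\big).$$

By (1), this says that $S_i((Wg)^i)=z_*g^i$. Hence $\mathcal Ag=z_*g$ with $g\neq0$, and the upper bound is attained.

If $\tau>0$ and one of $\kappa,\gamma$ is infinite, use large finite values and the continuity in Lemma 3. If $\tau=0$, use identical one-dimensional agents with ridge parameter tending to zero, so that $\mathcal A\to W$. Together with Appendix B and Lemma 5 below, this proves Proposition 4. ∎

**Sharpness in Proposition 1.** Apply the construction with

$$W=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad z_*=\mu,\qquad T=(\mu+1)I,\qquad U=\begin{pmatrix}1\\1\end{pmatrix},\qquad V=\begin{pmatrix}1\\-1\end{pmatrix}.$$

The identities of Lemma 4 hold because $(\mu-1)/(\mu+1)=\tau^2$. We obtain $g^1=(1/\tau,\tau_{\rm m})$ and $g^2=(1/\tau,-\tau_{\rm m})$, with

$$S_1g^2=\mu g^1,\qquad S_2g^1=\mu g^2.$$

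The norm $\|\cdot\|_\theta$ is diagonal in these coordinates, so $\|g^1\|_\theta=\|g^2\|_\theta>0$. Label agent 1's inputs by $g^2$ and start AKD from agent 1. Then $\|g_t\|_\theta=\mu^t\|g_0\|_\theta$ for every $t$. ∎

## D Averaged KD

**Lemma 5.** *If the datasets are finite and $\rho(\mathcal A)>1$, the iteration of Section 5.1 diverges exponentially for almost every choice of labels.*

*Proof.* By compactness, there is a nonzero continuous functional $\psi=(\psi_i)$ with $\psi\circ\mathcal A=\eta\psi$ and $|\eta|>1$. Since $g_{t+1}-g_t=\mathcal A^t(g_1-g_0)$,

$$\psi(g_{t+1}-g_t)=\eta^t\sum_i(\eta-w_i)\,\psi_i(S_iy^i).$$

Each $\eta-w_i$ is nonzero. Some $\psi_i\circ S_i$ is nonzero, because $\psi\circ\mathcal A\ne0$. So the sum is a nonzero linear function of the labels, and it vanishes only on a proper subspace. ∎

**Proof of Proposition 5.** For fixed $h$, the positive diagonal matrices $T$ with $T\preceq zI-W\preceq hT$ form a convex set. This set is invariant under the automorphisms of the weighted graph. By transitivity, averaging over the automorphisms turns any such $T$ into a scalar matrix. Hence

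$$\chi(z)=\frac{z-\omega_-}{z-\omega_+}.$$

Solving $\tau^2\chi(z)=1$ gives the first formula, which also holds at $\tau=0$. For AvgKD, substitute $\omega_+=1-1/M$ and $\omega_-=-1/M$. ∎

**Proof of Proposition 6.** The condition $\varepsilon>2\tau^2/(1+\tau^2)$ is equivalent to $(1-\varepsilon)\mu<1$. Put $Y=\max_i\|S_iy^i\|_\theta$ and $Z=Y/(1-(1-\varepsilon)\mu)$. If all earlier models have norm at most $Z$, Proposition 1 bounds the next one by

$$Y+(1-\varepsilon)\mu Z=Z.$$

Induction proves the first claim.

For the second claim, take two agents with $W_{12}=1-\varepsilon$. Proposition 5 gives $z_*=(1-\varepsilon)\mu>1$. Appendix C provides finite datasets with $\rho(\mathcal A)>1$, and Lemma 5 applies. ∎

## E Gaussian kernels

**Proof of Proposition 3.** First let $d=1$, and take $X^1=\{0,x\}$ and $X^2=\{0,x'\}$ with $x,x'>0$. At zero ridge, a round trip acts on agent 1's labels by the matrix

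$$A=k_2(X^1,X^2)\,k_2(X^2,X^2)^{-1}\,k_1(X^2,X^1)\,k_1(X^1,X^1)^{-1}.$$

Put $\bar k_i(u,v)=k_i(u,v)-k_i(u,0)k_i(0,v)$. The $k_i$-interpolant of the labels $(0,1)$ on $\{0,v\}$ is $\bar k_i(\cdot,v)/\bar k_i(v,v)$. So $(0,1)$ is an eigenvector of $A$, with eigenvalue

$$\Lambda(x,x')=\frac{\bar k_1(x,x')\,\bar k_2(x,x')}{\bar k_1(x,x)\,\bar k_2(x',x')}.$$

We have $\Lambda(x,x)=1$. By the symmetry of the kernels,

$$\frac{\partial}{\partial x'}\log\Lambda(x,x')\Big|_{x'=x}=\frac12\,\frac d{dx}\log\frac{1-\exp(-2s_1x^2)}{1-\exp(-2s_2x^2)}.$$

The last ratio tends to $s_1/s_2\ne1$ as $x\to0$, and to $1$ as $x\to\infty$. So the derivative is nonzero at some $x$. Moving $x'$ slightly in the appropriate direction gives $\Lambda>1$. Fix $\lambda\in(1,\Lambda)$.

In dimension $d$, use the product datasets $(X^1)^d$ and $(X^2)^d$. Gaussian kernels factor over coordinates, so the round-trip matrix is $A^{\otimes d}$. It has the eigenvalue $\Lambda^d>\lambda^d$.

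The Gram matrices are invertible, so the round-trip matrix is continuous in the ridge parameters at zero. Its spectral radius therefore exceeds $\lambda^d$ for all sufficiently small ridge parameters. Its nonzero eigenvalues are those of $S_2S_1$. ∎
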